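# The backward error threshold for dimension-free nonsmooth nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the computation of an $(r,\varepsilon)$-Goldstein stationary point of an $L$-Lipschitz, $\eta$-weakly convex function on $\mathbb R^n$ with initial gap $\Delta$. The oracle works at a point of its own choice within distance $\gamma$ of the requested point. It then adds an error of norm at most $\theta$ to the subgradient and a bounded error to the value. Assume that $0<\gamma\le r$, that $\eta\ge\varepsilon/r$, and that $L/\varepsilon$ and $\Delta/(r\varepsilon)$ exceed an absolute constant. We prove that the smallest tolerance attainable with a number of calls independent of $n$ is, up to absolute constant factors,
$$\theta+\gamma\sqrt{\eta(\eta+L/r)}.$$
A deterministic bundle algorithm attains it. Our bound on its cost is polynomial under a further smallness condition on the errors, and may otherwise be exponential in parameters other than $n$. Below the threshold, every randomized algorithm needs at least $n/2-2$ calls, and exponentially many as $n\to\infty$ with the other parameters fixed. If the oracle may average subgradients from nearby points, the threshold becomes $\theta+\sqrt{\eta L\gamma}$. Without weak convexity, and for $\Delta\ge 2L\gamma$, any $\gamma>0$ makes exact gradients no more useful in the worst case than function values with error of order $L\gamma$.

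**Keywords** Bundle method · Gradient sampling · Inexact information · Backward error · Oracle complexity

**Mathematics Subject Classification (2010)** 90C26 · 49J52 · 65K05 · 90C60

## 1 Introduction

A nonsmooth objective is often evaluated by a numerical routine, such as an eigenvalue solver. The natural guarantee for such a routine is backward stability [13]: its answer is correct for a slightly different input. For a smooth function this implies a small error in the gradient. Near a kink it does not, since an arbitrarily small displacement can change the gradient by an amount comparable to the Lipschitz constant. This paper determines how large such errors can be before the cost of finding a stationary point depends on the dimension.

Gradient sampling (GS) [5] and redistributed proximal bundle methods [11] are two standard tools for nonsmooth nonconvex problems. Their convergence theory has been complemented by complexity bounds for Goldstein stationarity [10]. With exact information, randomized methods find an $(r,\varepsilon)$-stationary point with $O(\Delta L^2/(r\varepsilon^3))$ calls in any dimension [7, 8, 29]. A matching lower bound for zero-respecting methods is given in [16]. Deterministic methods have no dimension-free guarantee on the Lipschitz class [15], and in fact need exponentially many calls [9, 17]. The randomized analyses assume that the gradient is computed at exactly the sampled point.

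Nonvanishing additive errors have been studied for subgradient methods [3, 25] and for bundle methods [12, 22]. Hoseini Monjezi and Nobakhtian [14] allow such errors in a combined GS and bundle algorithm. Assuming bounded convexification parameters, they obtain stationarity up to the gradient error, whatever the bound on the value error. Their algorithm also replaces trial points by nearby points of differentiability. Berahas, Curtis and Zebiane [2] separate errors due to shifts of the variables from errors in the derivative. They prove an almost sure termination result for a GS method, with a tolerance involving the square root of the value error. As far as we know, the effect of displaced evaluations on optimal complexity has not been determined.

We show that two ingredients of [14], the displacement of trial points and the convexification parameter, jointly decide this question. Let $\gamma$ bound the displacement, $\theta$ the subgradient error and $\delta$ the value error, and let $f+\frac\eta2\|\cdot\|^2$ be convex. Under the assumptions in the abstract, we prove the following.

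1. The dimension-free threshold is $\theta+\gamma\sqrt{\eta(\eta+L/r)}$, for every finite $\delta$ (Theorems 1 and 2). The algorithm has polynomial cost if, in addition, $\eta\gamma^2L^2/(r\varepsilon^3)+\delta/(r\varepsilon)$ is below an absolute constant.
2. The direct analysis treats a displacement as a linearization error and gives the tolerance $\theta+\sqrt{\eta L\gamma}$. This is optimal for an oracle that averages nearby subgradients (Theorem 3). The linear dependence on $\gamma$ in the first result is thus a property of genuine backward errors.
3. On the whole Lipschitz class, for $\Delta\ge2L\gamma$, a displaced gradient oracle is equivalent to a noisy value oracle, up to constant factors in the parameters and one extra variable (Theorem 4). In particular, dimension-free complexity is lost for every $\gamma>0$.

The main new tools are a line search that shifts each query along the preceding subgradient, and a staircase construction that hides the gradient. The other tools are borrowed. The aggregation step is Wolfe's [26], as used in [8, 29], and bisection line searches appear in [8, 15]. The shift is motivated by the sup-convolution of Lasry and Lions [19]. Returning the same gradient at every query is the device used against deterministic algorithms in [15]; we realize it with a fixed function, against randomized algorithms. Our bounds for value oracles use ideas from [18, 21, 23, 24, 30]. Other recent lower bounds for value oracles are in [27, 28].

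Section 2 fixes the notation. Section 3 describes the oracle and the algorithm, and Section 4 proves its convergence. Section 5 contains the lower bounds and the results for the other two settings. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\bar B(x,r)$ for the closed ball. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

For a Lipschitz function $f$, let $\partial f$ be the Clarke subdifferential. We use its standard calculus [6]. The Goldstein subdifferential is
$$\partial_rf(x):=\operatorname{conv}\bigcup_{y\in\bar B(x,r)}\partial f(y).$$
A point $x$ is *$(r,\varepsilon)$-stationary* if $0\in\partial_rf(x)+\bar B(0,\varepsilon)$.

The function $f$ is *$\eta$-weakly convex* if $f+\frac\eta2\|\cdot\|^2$ is convex. In that case
$$f(y')\ge f(y)+\langle g,y'-y\rangle-\tfrac\eta2\|y'-y\|^2\qquad\text{for all }y,y'\text{ and }g\in\partial f(y).\tag{1}$$
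Let $\mathcal F_n$ be the class of $L$-Lipschitz, $\eta$-weakly convex functions on $\mathbb R^n$ with $f(0)-\inf f\le\Delta$. The value $\eta=\infty$ means that weak convexity is not required.

We need four standard probabilistic facts. In the first two, $v$ is uniform on the unit sphere of $\mathbb R^m$.

**(P1)** For fixed $x$ and $0\le\tau<1$, we have $\Pr(|\langle v,x\rangle|>\tau\|x\|)\le2e^{-m\tau^2/2}$ [1].

**(P2)** Let each $x_t$, $t\le T$, be a function of $\langle v,x_1\rangle,\dots,\langle v,x_{t-1}\rangle$ and of randomness independent of $v$. Then the projection of $v$ onto the span of the $x_t$ has expected squared norm at most $T/m$.

Indeed, we may assume that $T\le m$ and that the $x_t$ are orthonormal. Given the earlier measurements, the remaining component of $v$ is uniform on a sphere in the orthogonal complement. Hence the measurements have the law of the first $T$ coordinates of $v$.

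**(P3)** If $X$ is a centered Gaussian vector of any dimension with covariance $I/m$, and $\Pr(A)>0$, then $\|\mathbb E[X\mid A]\|^2\le\frac2m\log(1/\Pr(A))$. To see this, apply Jensen's inequality to $\mathbb E[e^{\langle t,X\rangle}\mid A]$ with $t=m\,\mathbb E[X\mid A]$.

**(P4)** Conditioning a Gaussian vector on a convex set of positive probability does not increase the variance of any linear functional [4].

## 3 The stabilized bundle algorithm

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad f\in\mathcal F_n.\tag{2}$$
When called at $x$, the oracle chooses a point $y$ and a vector $g$. It returns $\widehat f(x)$ and $\widehat g(x)$, where
$$\|y-x\|\le\gamma,\qquad g\in\partial f(y),\qquad|\widehat f(x)-f(y)|\le\delta,\qquad\|\widehat g(x)-g\|\le\theta.\tag{3}$$
The choices may depend on earlier calls, and $y$ is not disclosed. Note that $|\widehat f(x)-f(x)|\le\delta+L\gamma$. Setting $\gamma=0$ in (3) gives the model of [12, 14].

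We denote by $Q_n$ the least $T$ such that some randomized algorithm, using at most $T$ calls, returns an $(r,\varepsilon)$-stationary point with probability at least $2/3$ for every $f\in\mathcal F_n$ and every oracle (3). Algorithms may use all the parameters. Throughout, we assume
$$0<\varepsilon\le L,\qquad0<\gamma\le r,\qquad\varepsilon/r\le\eta\le\infty,\qquad0\le\theta,\delta<\infty.\tag{4}$$
The *effective error* is
$$\mathcal E:=\theta+\gamma\sqrt{\eta(\eta+L/r)}.$$

Suppose that $\eta<\infty$. Choose the integer $\nu\ge0$ for which $h:=2^{-\nu}r/2$ satisfies
$$\frac{\varepsilon}{96\eta}<h\le\frac{\varepsilon}{48\eta},$$
and put
$$s:=\frac{256\gamma^2}{h\varepsilon},\qquad D:=sL^2+4\delta+4L\gamma.$$
Let $M$ be the smallest number in $\{1,2,4,\dots\}$ with $Mh\ge16D/\varepsilon$, and let $k:=\max\{1,2^{-\nu}M\}$. Then $k$ is a power of two, $k\le M\le 2^\nu k$, and
$$D\le Mh\varepsilon/16\le kr\varepsilon/32.\tag{5}$$

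The algorithm keeps a serious iterate $x_0$ and a trial path $x_0,x_1,\dots,x_k$. The bundle at $x_{j-1}$ is compressed into one aggregate vector $a_j$.

**Algorithm 1** The stabilized bundle algorithm.

1. **Initialization.** Set $x_0=0$ and leave $a_1,\dots,a_k$ undefined.
2. **Trial path and stopping test.** For $j=1,\dots,k$, do the following. If $a_j$ is undefined, set $a_j=\widehat g(x_{j-1})$. If $\|a_j\|\le\varepsilon/2$, return $x_{j-1}$. Otherwise set $u_j=a_j/\|a_j\|$ and $x_j=x_{j-1}-\frac r2u_j$.
3. **Serious step.** Record $\widehat f(x_0)$ and $\widehat f(x_k)$. If $\widehat f(x_0)-\widehat f(x_k)\ge kr\varepsilon/32$, replace $x_0$ by $x_k$, make all aggregates undefined and go to Step 2.
4. **Bisection.** Orient the path backwards, from $x_k$ to $x_0$, and divide it into $2^\nu k$ steps of length $h$. Call a subpath *flat* if its last recorded value minus its first is less than $\varepsilon/16$ times its length. Starting with the whole path, repeatedly record $\widehat f$ at the midpoint and keep a flat half, until $M$ steps remain. Denote the remaining points, in order, by $p_0,\dots,p_M$.
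5. **Stabilized sweep.** Set $\widehat g_{-1}=0$ and compute
$$\widehat g_t=\widehat g(p_t+s\widehat g_{t-1}),\qquad t=0,\dots,M-1.\tag{6}$$
6. **Null step.** Let $j(t)$ be the index of the edge containing step $t$, so that $p_{t+1}-p_t=hu_{j(t)}$. Take the first $t$ with $\langle\widehat g_t,u_{j(t)}\rangle\le\varepsilon/4$ and put $j=j(t)$. Replace $a_j$ by the point of least norm in the segment $[a_j,\widehat g_t]$. Make $a_{j+1},\dots,a_k$ undefined and go to Step 2.

Step 4 is well defined. The whole path is flat when the test in Step 3 fails, and a flat path has a flat half. The existence of $t$ in Step 6 is proved below.

**Remark 1** Rule (6) is one fixed point step for maximizing $f(y)-\|y-p_t\|^2/(2s)$, and so it pushes queries away from kinks. A change of the subgradient by a vector $d$ produces a gain of order $s\|d\|^2$, whereas the displacement causes a loss of order $\gamma\|d\|$. The net loss per step is of order $\gamma^2/s$, instead of $L\gamma$. The price is one boundary term of order $sL^2$, which the algorithm spreads over $k$ edges.

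## 4 Global convergence

We begin with a mean value inequality for displaced subgradients. Let $y_t$ and $g_t\in\partial f(y_t)$ be the choices of the oracle in the $t$-th call of (6).

**Lemma 1** *Suppose that $s>0$, $s\eta\le1/6$, $s\theta\le\gamma$ and $\|p_{t+1}-p_t\|\le h$ for all $t$. Then*
$$\sum_{t=0}^{M-1}\langle g_t,p_{t+1}-p_t\rangle\le f(p_M)-f(p_0)+\frac{sL^2}2+L\gamma+M\Big(\frac{8\gamma^2}s+\frac32\eta h^2\Big).$$

*Proof* Put $g_{-1}=0$, $d_t=g_t-g_{t-1}$ and $y_M=p_M+sg_{M-1}$. Write
$$y_t=p_t+sg_{t-1}+e_t,\qquad 0\le t\le M.$$
Then $\|e_0\|\le\gamma$, $e_M=0$ and $\|e_t\|\le\gamma+s\theta\le2\gamma$. Moreover,
$$y_{t+1}-y_t=(p_{t+1}-p_t)+sd_t+(e_{t+1}-e_t).$$
Since $s\eta\le1/6$, this gives
$$\frac\eta2\|y_{t+1}-y_t\|^2\le\frac{3\eta}2\big(h^2+s^2\|d_t\|^2+16\gamma^2\big)\le\frac32\eta h^2+\frac s4\|d_t\|^2+\frac{4\gamma^2}s.$$
With all sums taken over $0\le t<M$, we have the identities
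$$\sum\langle g_t,d_t\rangle=\frac12\|g_{M-1}\|^2+\frac12\sum\|d_t\|^2,\qquad\sum\langle g_t,e_{t+1}-e_t\rangle=-\sum\langle d_t,e_t\rangle.$$
Applying (1) to the pairs $y_t,y_{t+1}$ and summing, we obtain
$$
\begin{aligned}
f(y_M)-f(y_0)\ge{}&\sum\langle g_t,p_{t+1}-p_t\rangle+\frac s2\|g_{M-1}\|^2\\
&+\sum\Big(\frac s4\|d_t\|^2-2\gamma\|d_t\|\Big)-M\Big(\frac32\eta h^2+\frac{4\gamma^2}s\Big).
\end{aligned}
$$
Each term of the second sum is at least $-4\gamma^2/s$. Finally, $f(y_0)\ge f(p_0)-L\gamma$ and
$$f(y_M)\le f(p_M)+sL\|g_{M-1}\|\le f(p_M)+\frac s2L^2+\frac s2\|g_{M-1}\|^2.$$
Substitution proves the claim. ∎

**Lemma 2** *If $\mathcal E\le\varepsilon/400$, every sweep of Algorithm 1 satisfies*
$$g_t\in\partial_{r/2}f(p_t),\qquad\sum_{t=0}^{M-1}\langle g_t,p_{t+1}-p_t\rangle\le f(p_M)-f(p_0)+\frac{sL^2}2+L\gamma+\frac{Mh\varepsilon}{16}.\tag{7}$$

*Proof* We have $s<24576\,\eta\gamma^2/\varepsilon^2$ and $24576/400^2<1/6$. Hence $s(\eta+L/r)\le1/6$. Since both $\theta$ and $\eta\gamma$ are at most $\mathcal E$, also $s\theta\le\gamma$.

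By (4), $\sqrt{\eta L/r}\ge\varepsilon/r$, so $\gamma\le r/400$. Therefore $\|y_t-p_t\|\le sL+2\gamma\le r/2$. The inequality in (7) follows from Lemma 1, because $8\gamma^2/s=h\varepsilon/32$ and $\frac32\eta h^2\le h\varepsilon/32$. ∎

**Theorem 1** *Assume (4) and $\mathcal E\le\varepsilon/400$. For every $n$, every $f\in\mathcal F_n$ and every oracle (3), Algorithm 1 returns an $(r,\varepsilon)$-stationary point after at most*
$$C\Big(1+\frac\Delta{r\varepsilon}\Big)\Big(\frac{257L^2}{\varepsilon^2}\Big)^{k}\Big(\log\frac{2\eta r}\varepsilon+\frac{\eta^2\gamma^2L^2}{\varepsilon^4}+\frac{\eta\delta}{\varepsilon^2}\Big)\tag{8}$$
*calls. Moreover, $k\le\max\{1,C\kappa\}$, where*
$$\kappa:=\frac{\eta\gamma^2L^2}{r\varepsilon^3}+\frac\delta{r\varepsilon}.$$

*Proof* We first check Step 6. The subpath found in Step 4 is flat, so
$$f(p_M)-f(p_0)\le Mh\varepsilon/16+2\delta+2L\gamma.$$
By (7) and (5),
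$$\frac1M\sum_{t=0}^{M-1}\langle\widehat g_t,u_{j(t)}\rangle\le\theta+\frac\varepsilon{16}+\frac D{Mh}+\frac\varepsilon{16}\le\frac\varepsilon4.$$
Thus the required index exists.

The point $x_{j-1}$ does not change while $a_j$ remains defined. Every point of the $j$-th edge is within $r/2$ of $x_{j-1}$. By (7) and induction,
$$a_j\in\partial_rf(x_{j-1})+\bar B(0,\theta).$$
Since $\varepsilon/2+\theta\le\varepsilon$, any returned point is $(r,\varepsilon)$-stationary.

By (5), a serious step decreases $f$ by at least
$$kr\varepsilon/32-2(\delta+L\gamma)\ge kr\varepsilon/32-D/2\ge kr\varepsilon/64.$$
Hence there are at most $64\Delta/(r\varepsilon)$ serious steps.

Consider a null step that replaces $a=a_j$ by $a^+$. Since $\|a\|>\varepsilon/2$, we have $\langle\widehat g_t,a\rangle\le\|a\|^2/2$. Both vectors have norm at most $2L$. For $\alpha\in[0,1]$ it follows that
$$\|a+\alpha(\widehat g_t-a)\|^2\le(1-\alpha)\|a\|^2+16\alpha^2L^2.$$
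The choice $\alpha=\|a\|^2/(32L^2)$ gives $\|a^+\|^2\le\|a\|^2-\|a\|^4/(64L^2)$. Thus either $a^+=0$ or
$$\|a^+\|^{-2}\ge\|a\|^{-2}+\frac1{64L^2}.$$

Let $n_j$ count the updates of $a_j$ since its last initialization. Whenever Step 3 is reached, $n_j<256L^2/\varepsilon^2$ for all $j$. Between serious steps, the vector $(n_1,\dots,n_k)$ increases strictly in lexicographic order. Step 3 is therefore reached at most $(257L^2/\varepsilon^2)^k$ times for each serious iterate. One pass through Steps 2–6 uses at most $k+2+\nu+M$ calls.

It remains to estimate the parameters. We have $2^\nu\le48\eta r/\varepsilon$ and
$$k\le M\le1+C\frac{\eta D}{\varepsilon^2}\le C\Big(1+\frac{\eta^2\gamma^2L^2}{\varepsilon^4}+\frac{\eta\delta}{\varepsilon^2}\Big).$$
This proves (8). By (4), $L\gamma/(r\varepsilon)\le\sqrt\kappa$. If $k>1$, the minimality of $M$ gives
$$k<64D/(r\varepsilon)\le C(\kappa+\sqrt\kappa).$$
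This forces $\kappa\ge c$, and hence $k\le C\kappa$. ∎

**Remark 2** The bound (8) has the following consequences.

(i) If $\kappa\le c$, then $k=1$. Algorithm 1 is then a descent method and (8) is polynomial. When $\gamma\le cr\varepsilon^2/L^2$ and $\delta\le cr\varepsilon$, this covers the entire range $\mathcal E\le\varepsilon/400$.

(ii) In general $\kappa\le L/\varepsilon+\delta/(r\varepsilon)$. The bound can be exponential in these ratios, but it does not involve $n$.

(iii) Fix $L,\eta,r$ and let $\theta=\delta=0$. As $\gamma\to0$, the algorithm reaches a tolerance $O(\gamma)$ at dimension-free cost. It reaches $O(\gamma^{2/3})$ at polynomial dimension-free cost.

## 5 Impact of noise on complexity

We now show that the condition of Theorem 1 is necessary, up to its constant. A *value oracle of accuracy $\sigma$* for a function $H$ returns only a number $\widehat H(x)$ with $|\widehat H(x)-H(x)|\le\sigma$. We will simulate the oracle (3) using such an oracle.

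### 5.1 Hiding the gradient

Let $S:\mathbb R\to\mathbb R$ satisfy $S(t+1)=S(t)+1$ and vanish on $[-\frac38,\frac38]$. On $[\frac38,\frac58]$, let $S'$ be the symmetric tent function of height $8$. Then $S$ is continuously differentiable, $0\le S'\le8$, $S'$ is $64$-Lipschitz, and $|S(t)-t|\le1/2$.

Given a $\lambda$-Lipschitz function $H$ on $\mathbb R^m$ and $P>0$, define on $\mathbb R^m\times\mathbb R$
$$\Phi_i(x,z):=\lambda z+P\Big[S\Big(\frac{H(x)-\lambda z}P-\frac i2\Big)+\frac i2\Big],\qquad i=0,1.$$

**Lemma 3** *The following statements hold.*

(i) *$|\Phi_i(x,z)-H(x)|\le P/2$, and $\Phi_i$ is $11\lambda$-Lipschitz. If $H$ is convex, then $\Phi_i$ is $(128\lambda^2/P)$-weakly convex.*

(ii) *Let $\varepsilon\le\lambda/2$. Suppose that a convex combination of subgradients of $\Phi_0$ and $\Phi_1$, taken at points $(x',z')$ with $\|x'-x\|\le r$, has norm at most $\varepsilon$. Then $x$ is $(r,2\varepsilon)$-stationary for $H$.*

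(iii) *If an integer $j\equiv i\pmod 2$ satisfies $|H(x)-\lambda z-jP/2|<3P/8$, then $\Phi_i(x',z')=\lambda z'+jP/2$ near $(x,z)$.*

(iv) *Let $P\le2\lambda\gamma$ and $|\widehat H-H(x)|\le P/4$. From $z$ and $\widehat H$ alone one can compute $z'$ with $|z'-z|\le\gamma$ and*
$$\Phi_0(x,z')=\widehat H,\qquad\nabla\Phi_0(x,z')=(0,\lambda).$$

*Proof* The first bound follows from $|S(t)-t|\le1/2$. By the chain rule, every subgradient of $\Phi_i$ at $(x,z)$ has the form
$$(\alpha q,(1-\alpha)\lambda),\qquad0\le\alpha\le8,\quad q\in\partial H(x).$$
Its norm is at most $11\lambda$.

If $H$ is convex, then $H(x)-\lambda z$ is convex and $\sqrt2\lambda$-Lipschitz. The nondecreasing function $\psi(t)=PS(t/P-i/2)$ satisfies
$$\psi(t')\ge\psi(t)+\psi'(t)(t'-t)-\frac{32}P(t'-t)^2.$$
Composition gives, at every point, a supporting quadratic for $\Phi_i$ as in (1) with $\eta=128\lambda^2/P$. This proves (i).

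The convex combination in (ii) has the form $(\bar\alpha\bar q,(1-\bar\alpha)\lambda)$ with $\bar q\in\partial_rH(x)$. Its last coordinate forces $\bar\alpha\ge1/2$. Hence $\|\bar q\|\le2\varepsilon$.

In (iii), the argument of $S$ is at distance less than $3/8$ from the integer $(j-i)/2$, and $S$ equals that integer nearby. For (iv), choose $z'\in[z-\gamma,z+\gamma]$ with $\widehat H-\lambda z'\in P\mathbb Z$ and apply (iii). ∎

For a unit vector $v\in\mathbb R^m$, put
$$H_v(x):=4\varepsilon\|x-4rv\|,\qquad H_*(x):=4\varepsilon\sqrt{\|x\|^2+16r^2}.$$
Comparing squares gives $H_v(0)=H_*(0)$ and
$$|H_v(x)-H_*(x)|\le32r\varepsilon\,|\langle v,x\rangle|/\|x\|\qquad(x\ne0).\tag{9}$$
If $\|x-4rv\|\ge2r$, every gradient of $H_v$ in $\bar B(x,r)$ has a component of at least $2\sqrt3\,\varepsilon$ along $x-4rv$. Hence every $(r,2\varepsilon)$-stationary point $x$ of $H_v$ lies within $2r$ of $4rv$, and satisfies
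$$\langle v,x\rangle\ge\tfrac{\sqrt3}2\|x\|>0.\tag{10}$$

**Lemma 4** *Suppose that a randomized algorithm uses at most $T$ calls and finds an $(r,2\varepsilon)$-stationary point of $H_v$ with probability at least $2/3$, for every $v$ and every value oracle of accuracy $\sigma$. Then*
$$T+1\ge\max\Big\{\frac m2,\ \frac13e^{m\tau^2/2}\Big\},\qquad\tau=\min\Big\{\frac12,\frac\sigma{32r\varepsilon}\Big\}.$$

*Proof* Let $v$ be uniform on the sphere. The exact value $H_v(x)$ is determined by $x$ and $\langle v,x\rangle$. Apply (P2) to the queries and the output. By (10) and Markov's inequality, the success probability is at most $4(T+1)/(3m)$. This gives the first bound.

Next, let the oracle return $H_*(x)$ whenever this is admissible, and $H_v(x)$ otherwise. The run in which every answer is $H_*(x)$ is independent of $v$. By (P1), outside an event of probability $2(T+1)e^{-m\tau^2/2}$, all its queries and its output satisfy $|\langle v,x\rangle|\le\tau\|x\|$. In that case it is the actual run by (9), and it fails by (10). ∎

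### 5.2 Optimality of the threshold

Lemma 3(iv) accounts for the term $\eta\gamma$ in $\mathcal E$. For the term $\gamma\sqrt{\eta L/r}$, we let the oracle use its displacement to select one of the two staircases.

Assume that $\eta<\infty$ and
$$L\ge10^4\varepsilon,\qquad\Delta\ge10^4r\varepsilon.\tag{11}$$
Construct $\Phi_0$ and $\Phi_1$ from $H=H_v$, and fix
$$\lambda=4\varepsilon,\qquad P=2048\varepsilon^2/\eta,\qquad\mu=L/6.$$
By (4), $P\le2048r\varepsilon$. By Lemma 3(i) and (9), both $\Phi_i$ are $\eta$-weakly convex and $|\Phi_i-H_*|\le\mu r$.

Let $\chi_0,\chi_1$ be even, convex, $\mu$-Lipschitz functions on $\mathbb R^{m'}$ with $\chi_0(0)=0\ge\chi_1(0)$. Put $\chi_2(\xi)=2\mu(\|\xi\|-10r)$ and
$$F(x,z,\xi):=\mu\|\xi\|+\max\{\Phi_0(x,z)+\chi_0(\xi),\ \Phi_1(x,z)+\chi_1(\xi),\ H_*(x)+\chi_2(\xi)\}.\tag{12}$$

**Lemma 5** *The function $F$ belongs to $\mathcal F_{m+1+m'}$ and has the following properties.*

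(i) *If $(x,z,\xi)$ is $(r,\varepsilon)$-stationary for $F$, then $x$ is $(r,2\varepsilon)$-stationary for $H_v$.*

(ii) *If $\|\xi\|\ge22r$, only the last term of the maximum is active.*

(iii) *If $i\in\{0,1\}$ and $\chi_i(\xi)-\chi_{1-i}(\xi)>P$, the term containing $\Phi_{1-i}$ is inactive.*

*Proof* The function $F$ is a maximum of $\eta$-weakly convex functions. Its Lipschitz constant is at most $44\varepsilon+3\mu\le L$. Also $F\ge-P/2$ and $F(0)\le16r\varepsilon+P/2$, so its initial gap is at most $\Delta$.

For (i), suppose first that $\|\xi\|\ge8r$. Let $q$ be a subgradient of $\mu\|\cdot\|+\chi_i$, $i\in\{0,1,2\}$, at a point $\xi'\in\bar B(\xi,r)$. Each $\chi_i$ is minimized at $0$, so convexity gives $\langle q,\xi'\rangle\ge\mu\|\xi'\|$. Since $\|q\|\le3\mu$,
$$\langle q,\xi\rangle\ge\mu(\|\xi\|-4r)\ge\mu\|\xi\|/2.$$
Every element of $\partial_rF(x,z,\xi)$ therefore has norm at least $\mu/2>\varepsilon$.

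Hence a stationary point has $\|\xi\|<8r$. On its $r$-ball, $\chi_2\le-2\mu r$, so the last term of the maximum is inactive. Now apply Lemma 3(ii) to the $(x,z)$-components of the subgradients.

For (ii), note that $\chi_2(\xi)\ge\mu\|\xi\|+2\mu r$, while $\Phi_i+\chi_i\le H_*+\mu r+\mu\|\xi\|$. Part (iii) follows from $|\Phi_0-\Phi_1|\le P$. ∎

**Theorem 2** *Assume (4), (11) and $\mathcal E\ge10^4\varepsilon$. There is $\tau>0$, depending on the parameters but not on $n$, such that for all $n\ge3$,*
$$Q_n+1\ge\max\Big\{\frac{n-2}2,\ \frac13e^{(n-2)\tau^2/2}\Big\}.$$

*Proof* If $\eta=\infty$, replace it by a sufficiently large finite number. This only shrinks the class. At least one of $\theta$, $\eta\gamma$ and $\gamma\sqrt{\eta L/r}$ exceeds $3000\varepsilon$.

In each case we construct $f\in\mathcal F_n$ whose $(r,\varepsilon)$-stationary points yield $(r,2\varepsilon)$-stationary points of $H_v$ in dimension $m\ge n-2$. We simulate each call to (3) by one call to a value oracle for $H_v$, with an accuracy $\sigma>0$ independent of $n$. Lemma 4 then gives the result.

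*Case 1: $\theta>3000\varepsilon$.* Take $f=H_v$ and $\sigma=4\varepsilon\gamma$. The number $\max\{\widehat H(x),0\}$ equals $H_v(y)$ for some $y\in\bar B(x,\gamma)$. Return this number together with $\widehat g=0$.

*Case 2: $\eta\gamma>3000\varepsilon$.* Here $P\le2\lambda\gamma$. Take $f=\Phi_0$ and $\sigma=P/4$. Parts (i), (ii) and (iv) of Lemma 3 give the required properties.

*Case 3: $\gamma\sqrt{\eta L/r}>3000\varepsilon$.* Take $f=F$ with $m'=1$ and $\sigma=P/16$. With $\beta=\mu/(23r)$, define for $i=0,1$
$$\chi_i(\xi)=\max\Big\{\frac\beta2\big(\xi^2-(\xi-l\gamma)^2\big):\ l\in\mathbb Z,\ l\equiv i\ (\mathrm{mod}\ 2),\ |l|\gamma\le23r\Big\}.$$
These are even functions, and they are maxima of affine functions with slopes at most $\mu$ in absolute value. Also $\chi_0(0)=0\ge\chi_1(0)$, so Lemma 5 applies. At a point $l\gamma$ with $l\equiv i$ and $|l|\gamma\le23r$,
$$\chi_i-\chi_{1-i}\ge\frac{\beta\gamma^2}2=\frac{L\gamma^2}{276r}>P.$$

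Consider a query $(x,z,\xi)$. If $|\xi|\ge22r$, then $F$ is independent of $v$ near the query, and we answer exactly.

Otherwise, choose an integer $j$ with $|\widehat H(x)-\lambda z-jP/2|\le P/4$, and let $i$ be its parity. Choose $l\equiv i$ with $|l\gamma-\xi|\le\gamma$. Then $|l|\gamma\le23r$. By Lemmas 3(iii) and 5(iii), near $y=(x,z,l\gamma)$ we have
$$F(x',z',\xi')=\mu|\xi'|+\max\{\lambda z'+jP/2+\chi_i(\xi'),\ H_*(x')+\chi_2(\xi')\}.$$
This expression does not involve $v$. We return its value and a subgradient at $y$. ∎

**Remark 3** Cases 2 and 3 use no additive errors. They remain valid if the oracle discloses $y$ and the germ of $f$ at $y$.

### 5.3 Averaged subgradients

An *averaging oracle* is defined by (3), with the condition $g\in\partial f(y)$ relaxed to $g\in\partial_\gamma f(x)$. Such an oracle can conceal the changes of subgradient on which Lemma 1 relies.

**Theorem 3** *Assume (4) and consider averaging oracles.*

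(i) *If $\theta+\sqrt{\eta L\gamma}\le\varepsilon/400$, Algorithm 1 with $s=0$ returns an $(r,\varepsilon)$-stationary point after a number of calls bounded independently of $n$.*

(ii) *If (11) holds, $n\ge3$ and $\theta+\sqrt{\eta L\gamma}\ge10^4\varepsilon$, every randomized algorithm with success probability at least $2/3$ needs at least $cn\gamma^2/r^2-1$ calls in the worst case.*

*Proof* (i) The assumption gives $\gamma\le h\le r/2$. Apply (1) to each subgradient in the average and use Lipschitz continuity. This gives
$$\langle g_t,p_{t+1}-p_t\rangle\le f(p_{t+1})-f(p_t)+2L\gamma+2\eta h^2.$$
Here $2\eta h\le\varepsilon/24$ and $2L\gamma/h\le192\eta L\gamma/\varepsilon\le\varepsilon/800$. Thus (7) holds, and the correctness and termination arguments of Theorem 1 apply unchanged.

(ii) We may assume $\eta<\infty$. If $\theta>3000\varepsilon$, use Case 1 of Theorem 2. Otherwise $\sqrt{\eta L\gamma}\ge7000\varepsilon$, and so $\mu\gamma/8>P$.

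Let $m'=\lfloor(n-1)/2\rfloor$ and $m=n-1-m'$. Choose independent uniform unit vectors $v\in\mathbb R^m$ and $w\in\mathbb R^{m'}$. Use (12) with
$$\chi_0=0,\qquad\chi_1(\xi)=\mu(|\langle w,\xi\rangle|-\gamma/4).$$

Call a query $(x,z,\xi)$ *good* if $\|\xi\|\ge22r$ or $|\langle w,\xi\rangle|\le\gamma/8$. We claim that a good query has an admissible answer determined by the query, $\langle v,x\rangle$ and $\langle w,\xi\rangle$. The exact value of $F$ is so determined. If $\|\xi\|\ge22r$, so is the exact gradient.

For the other good queries, choose an integer $j$ with $|H_v(x)-\lambda z-jP/2|\le P/4$. If $j$ is even, then $\chi_0-\chi_1>P$ at $\xi$. Lemmas 3(iii) and 5(iii) then give a formula for $F$ near the query that involves neither $v$ nor $w$.

If $j$ is odd, put
$$t_\pm=-\langle w,\xi\rangle\pm\sqrt{\langle w,\xi\rangle^2+\gamma^2/4},\qquad\xi_\pm=\xi+t_\pm w.$$
Then $t_-<0<t_+$ and $|t_\pm|\le\gamma$. Both points $\xi_\pm$ have norm $\varrho=(\|\xi\|^2+\gamma^2/4)^{1/2}$, and $\chi_1(\xi_+)=\chi_1(\xi_-)\ge\mu\gamma/4$. The first term of the maximum is inactive at $(x,z,\xi_\pm)$. Each of the other two terms has the same, known, value at both points.

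If the second term is active, the vectors $(0,\lambda,\mu\xi_\pm/\varrho\pm\mu w)$ are subgradients of $F$ at these points. The segment between them contains $(0,\lambda,\mu\xi/\varrho)$, which we return. Otherwise the third term is active, and we return $(\nabla H_*(x),0,3\mu\xi/\varrho)$, which is a convex combination of the two gradients. This proves the claim. The oracle answers all other queries exactly.

Consider the ideal run in which the above formulas are used for every query, good or not. If all its queries are good, it coincides with the actual run. In the ideal run, (P2) applies to $v$ given $w$, and to $w$ given $v$. By Lemma 5(i), (10) and Markov's inequality, an algorithm with $T$ calls succeeds with probability at most
$$\frac{4(T+1)}{3m}+\Big(\frac{176r}\gamma\Big)^2\frac T{m'}.$$
Since $\gamma\le r$, the assertion follows. ∎

### 5.4 Lipschitz functions

Now let $\eta=\infty$ and $\theta=\delta=0$, so that displacement is the only error. Define $Z_n(L,\Delta,\sigma,\varepsilon)$ in the same way as $Q_n$, with the same radius $r$, but for value oracles of accuracy $\sigma$.

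**Theorem 4** *Assume (4), $\eta=\infty$, $\theta=\delta=0$, $n\ge2$, $L\ge C\varepsilon$ and $\Delta\ge\max\{Cr\varepsilon,2L\gamma\}$. Then:*

(i) $Z_{n-1}(L/11,\Delta/2,L\gamma/22,2\varepsilon)\le Q_n\le Z_n(L,\Delta,L\gamma,\varepsilon)$.

(ii) $Q_n+1\ge\frac13\exp\big(cn\min\{1,L\gamma/(r\varepsilon)\}^2\big)$.

(iii) *If $\gamma\le c\min\{r,\Delta/L\}\,\varepsilon/(L\sqrt n)$, then $Q_n\le Cn\Delta L^2/(r\varepsilon^3)$.*

(iv) *If $n\ge C(L/\varepsilon)^2\log(L/\varepsilon)$, then*
$$Q_n\ge\frac{c\,nL^2}{\varepsilon^2\log(Lr/(\varepsilon\gamma))}.$$

*Proof* For the upper bound in (i), ignore the gradients. For the lower bound, apply Lemma 3 to $f=\Phi_0$, with $\lambda=L/11$, $P=2\lambda\gamma\le\Delta/2$ and an arbitrary $H$ in the smaller class. Part (ii) follows from (i) and Lemma 4.

For (iii), we check that the method of [7, 18] tolerates the value error $\sigma=L\gamma$. Let $b=\min\{r/2,\Delta/L\}$, and let $f_b(p)$ be the average of $f$ over $\bar B(p,b)$. For $U$ uniform on the unit sphere, the vector
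$$\frac n{2b}\big(f(p+bU)-f(p-bU)\big)U$$
has mean $\nabla f_b(p)\in\partial_bf(p)$ and second moment at most $CnL^2$ [20]. Let $G(p)$ be the same vector computed from $\widehat f$. Since $\mathbb E|\langle U,u\rangle|\le n^{-1/2}$ for unit $u$, its bias has norm at most $\sqrt n\,\sigma/b\le\varepsilon/18$. Its second moment is at most $\Gamma^2:=CnL^2$.

Run consecutive blocks of $W$ steps, the first starting at the origin. In each block, start with $d_1=0$. Set $x_t=x_{t-1}+d_t$, draw $p_t$ uniformly from $[x_{t-1},x_t]$, and put $G_t=G(p_t)$. With $\ell=r/(2W)$, let $d_{t+1}$ be the projection of $d_t-\ell G_t/(\Gamma\sqrt W)$ onto $\bar B(0,\ell)$. Summing the projection inequalities gives
$$\mathbb E\sum\langle G_t,d_t\rangle\le-\ell\,\mathbb E\Big\|\sum G_t\Big\|+\ell\Gamma\sqrt W.$$
Also $\mathbb E[f_b(x_t)-f_b(x_{t-1})]=\mathbb E\langle\nabla f_b(p_t),d_t\rangle$. The centered errors of the $G_t$ are martingale differences, and their sum has expected norm at most $\Gamma\sqrt W$. Hence $\bar g=W^{-1}\sum\nabla f_b(p_t)\in\partial_rf(x_0)$ satisfies
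$$\mathbb E\|\bar g\|\le\frac2r\,\mathbb E[f_b(x_0)-f_b(x_W)]+\frac\varepsilon9+\frac{2\Gamma}{\sqrt W}.$$
We have $f_b(0)-\inf f_b\le2\Delta$. Take $W=\lceil(18\Gamma/\varepsilon)^2\rceil$, run $\lceil36\Delta/(r\varepsilon)\rceil$ blocks, and return the initial point of a uniformly chosen block. Then $\mathbb E\|\bar g\|\le\varepsilon/3$, and Markov's inequality proves (iii).

For (iv), we bound the left side of (i). Put
$$m=n-1,\quad\lambda=L/11,\quad K=\lfloor(\lambda/(256\varepsilon))^2\rfloor,\quad\alpha=1/(8\sqrt K),\quad R=140r/\alpha.$$
Let $v_1,\dots,v_K\in\mathbb R^m$ be independent centered Gaussian vectors with covariance $I/m$, and let $V=\sum v_i$. Since $m\ge CK\log(2K)$, Gaussian tail bounds show that with probability at least $0.9$,
$$\|V\|\le2\sqrt K,\qquad\|v_i\|\le2,\qquad\langle v_i,V\rangle\ge1/2\quad(1\le i\le K).\tag{13}$$
Define $H=\frac\lambda4J$, where
$$J(x)=\max\Big\{\max_i\langle v_i,x\rangle+\alpha\|x\|,\ -18\alpha r,\ 4\|x\|-R\Big\}.$$
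Under (13), $H$ is convex and $\lambda$-Lipschitz, and its initial gap is at most $Cr\varepsilon$. Every $(r,2\varepsilon)$-stationary point $x$ of $H$ is $(r,\alpha/4)$-stationary for $J$. We claim that it satisfies
$$x\ne0,\qquad\langle V,x\rangle\le-\sqrt K\,\|x\|/16.\tag{14}$$

If $\|x\|\ge32r/\alpha$, convexity and $J(0)=0$ give
$$J(x)\le\tfrac\alpha4\|x\|+8r\le\tfrac\alpha2\|x\|.$$
This implies (14), because $\max_i\langle v_i,x\rangle\ge\langle V,x\rangle/K$.

Otherwise, the third term of $J$ is inactive on $\bar B(x,r)$. By (13), every subgradient of the first term has a component of at least $\alpha$ along $V$. So the constant term is active at some $y\in\bar B(x,r)$, and there
$$\langle V,y\rangle/K+\alpha\|y\|\le-18\alpha r.$$
The left side is $17\alpha$-Lipschitz in $y$, so it is negative at $x$. This proves (14).

At a query $x$, let $q_i$ be obtained by clipping $\langle v_i,x\rangle$ to $[-2R,2R]$ and rounding down to a multiple of $\gamma$. The oracle evaluates $H$ with $\max_iq_i$ in place of $\max_i\langle v_i,x\rangle$. Under (13) its error is at most $\lambda\gamma/4\le L\gamma/22$. Indeed, no clipping occurs for $\|x\|<R$, and for $\|x\|\ge R$ the third term dominates both expressions.

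Fix the random seed, and run the algorithm for at most $T$ calls on every tuple $(v_i)$. Let $\Pi$ record, for each call, the number $\max_iq_i$ and the first index attaining it. Then $\Pi$ takes at most $A^T$ values, where $A=K(4R/\gamma+2)$. Each event $\{\Pi=\pi\}$ is a product of convex sets, one for each $v_i$, since it is described by linear inequalities on the individual vectors.

Thus the $v_i$ are independent given $\Pi$. With $\bar v_i=\mathbb E[v_i\mid\Pi]$, we get $\mathbb E\langle\bar v_i,\bar v_j\rangle=\mathbb E\langle v_i,v_j\rangle=0$ for $i\ne j$. Applying (P3) to $(v_1,\dots,v_K)$ yields
$$\mathbb E\Big\|\sum\bar v_i\Big\|^2=\mathbb E\sum\|\bar v_i\|^2\le\frac{2T\log A}m.$$
Let $u$ be the normalized output, with $u=0$ if the output is zero. It is a function of $\Pi$, so (P4) gives
$$\mathbb E\langle V,u\rangle^2\le\frac{K+2T\log A}m.$$
After averaging over the seed, (14) shows that the left side is at least $0.9\cdot\frac23\cdot K/256$. Since $m$ exceeds a large absolute constant, $T\ge cmK/\log A$. Finally, $K\ge cL^2/\varepsilon^2$ and $\log A\le C\log(Lr/(\varepsilon\gamma))$. ∎

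**Remark 4** Suppose that $\Delta$ is a sufficiently large constant multiple of $r\varepsilon$. Under the conditions of both (iii) and (iv), the complexity is $nL^2/\varepsilon^2$ up to the displayed logarithm. Exact evaluations need only $O(L^2/\varepsilon^2)$ calls in this regime, so displacement costs a factor $n$, up to that logarithm.

If instead $\Delta\ge Lr$, parts (ii) and (iii) locate the largest displacement that permits a cost polynomial in $n$. It is $r\varepsilon/(L\sqrt n)$, up to a factor of order $\sqrt{\log n}$.

## 6 Conclusions

Under (4) and (11), we have determined up to absolute constants the stationarity tolerance that displaced evaluations permit at dimension-free cost. The threshold is linear in the displacement and does not depend on the bound on the value error. Averaging nearby subgradients changes the linear law into a square root law. Without a bound on weak convexity, an arbitrarily small displacement reduces the worst case to derivative-free optimization. The lower bounds concern the worst admissible oracle, and make no claim about a particular floating point implementation.

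Two questions are not settled here. We do not know whether the exponential dependence on $k$ in (8) is necessary when $\kappa$ is large. We also have not determined the threshold for $\eta<\varepsilon/r$, which includes convex functions. In that range, Theorem 1 with $\eta$ replaced by $\varepsilon/r$ gives a sufficient condition.

## References

1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
2. Berahas, A.S., Curtis, F.E., Zebiane, L.: Gradient sampling for noisy nonsmooth nonconvex optimization. arXiv:2604.00278 (2026)
3. Bolte, J., Le, T., Moulines, É., Pauwels, E.: Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517 (2024)
4. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366–389 (1976)
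5. Burke, J.V., Lewis, A.S., Overton, M.L.: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. 15, 751–779 (2005)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley (1983)
7. Cutkosky, A., Mehta, H., Orabona, F.: Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In: ICML (2023)
8. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In: NeurIPS (2022)
9. Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)
10. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. 13, 14–22 (1977)
11. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. 20, 2442–2473 (2010)
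12. Hare, W., Sagastizábal, C., Solodov, M.: A proximal bundle method for nonsmooth nonconvex functions with inexact information. Comput. Optim. Appl. 63, 1–28 (2016)
13. Higham, N.J.: Accuracy and Stability of Numerical Algorithms, 2nd edn. SIAM (2002)
14. Hoseini Monjezi, N., Nobakhtian, S.: New proximal bundle algorithm based on the gradient sampling method for nonsmooth nonconvex optimization with exact and inexact information. Numer. Algorithms 94, 765–787 (2023)
15. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. In: COLT (2023)
16. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
17. Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)
18. Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. J. Mach. Learn. Res. 25 (2024)
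19. Lasry, J.M., Lions, P.L.: A remark on regularization in Hilbert spaces. Israel J. Math. 55, 257–266 (1986)
20. Lin, T., Zheng, Z., Jordan, M.I.: Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. In: NeurIPS (2022)
21. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
22. Noll, D.: Bundle method for non-convex minimization with inexact subgradients and function values. In: Computational and Analytical Mathematics, pp. 555–592. Springer (2013)
23. Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. In: NeurIPS (2016)
24. Singer, Y., Vondrák, J.: Information-theoretic lower bounds for convex optimization with erroneous oracles. In: NeurIPS (2015)
25. Solodov, M.V., Zavriev, S.K.: Error stability properties of generalized gradient-type algorithms. J. Optim. Theory Appl. 98, 663–680 (1998)
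26. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Study 3, 145–173 (1975)
27. Xia, Y., Yuan, X.-T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)
28. Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275 (2026)
29. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: ICML (2020)
30. Zhang, Y., Duchi, J.C., Jordan, M.I., Wainwright, M.J.: Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In: NeurIPS (2013)
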